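# Approximately Counting and Sampling Markov Equivalence Classes with the same Triangle-Free Skeleton in Polynomial Time

Claude

*Autonomous unpublished manuscript*

Observational data determine a causal DAG only up to its Markov equivalence class (MEC). All DAGs in an MEC share an underlying undirected graph, the skeleton. The number of MECs with a given skeleton therefore measures how much is left to learn once the adjacencies are known.

Sharma (AAAI 2024) computed this number in time exponential in the treewidth and the degree of the skeleton, and asked whether the problem is tractable in general. The polynomial-time results known so far concern tree-like or highly structured skeletons.

We give a fully polynomial randomized approximation scheme (FPRAS) and an almost uniform sampler for the MECs of **every triangle-free skeleton**, with no restriction on treewidth or degree. We also show that exact counting is #P-hard for these skeletons, and that approximation becomes NP-hard once edge-disjoint triangles are allowed. The main ingredient is an inequality, obtained from the Hodge index theorem, that compares a graph with the contractions of all its perfect matchings at once.

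## 1 Introduction

Two directed acyclic graphs (DAGs) are *Markov equivalent* if they entail the same conditional independence relations. By Verma and Pearl [VP90], this happens exactly when they have the same skeleton and the same v-structures (induced subgraphs $a\to b\leftarrow c$). Write $\mathrm{MEC}(G)$ for the set of equivalence classes with skeleton $G$. Its size is the number of distinct models that an orientation procedure must choose between. Sampling from it gives each of these models the same weight, which sampling DAGs does not.

Sharma [Sha24a] gave a fixed-parameter algorithm for $|\mathrm{MEC}(G)|$ and asked for either a polynomial-time algorithm or a proof of hardness.

**Our Contributions.** The main result is the following.

**Theorem 1.1.** *There are randomized algorithms that, given a triangle-free graph $G$ with $n$ vertices and $\varepsilon,\delta\in(0,1)$,*

1. *output, in time $\mathrm{poly}(n,1/\varepsilon)$, a number that is within a factor $1\pm\varepsilon$ of $|\mathrm{MEC}(G)|$ with probability at least $3/4$;*
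2. *output, in time $\mathrm{poly}(n,1/\delta)$, a DAG whose MEC is within total variation distance $\delta$ of uniform on $\mathrm{MEC}(G)$.*

This covers all bipartite graphs, including grids, and all graphs of large girth. Two short reductions show that approximation is necessary and that triangle-freeness cannot simply be dropped.

**Theorem 1.2.**

1. *Computing $|\mathrm{MEC}(G)|$ exactly is #P-hard, even for planar bipartite $G$.*
2. *For every fixed $\varepsilon>0$, approximating $|\mathrm{MEC}(G)|$ within a factor $2^{n^{1-\varepsilon}}$ is NP-hard, even if no two triangles of $G$ share an edge.*

Thus, unless $\mathrm{NP}=\mathrm{RP}$, the skeletons of clique number at most $r$ admit an FPRAS exactly when $r\le2$.

**Related Work.** Radhakrishnan, Solus and Uhler [RSU17, RSU18] studied the enumeration of MECs by skeleton. They found formulas for paths, cycles and several families of trees, and examined triangle-free graphs experimentally. Sharma's algorithm [Sha24a] takes time $O(n(2^{O(k^4\Delta^4)}+n^2))$ for treewidth $k$ and degree $\Delta$. A sequel [Sha24b] improves the exponent for chordal graphs and gives a polynomial algorithm for trees. Counting the DAGs inside one MEC is a different problem, solved by Wienöbst, Bannach and Liśkiewicz [WBL21].

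Arenas and Schild [AS26] recently gave an FPRAS for the no-broken-circuit bases of a matroid, and hence for the *DAGs* with a given skeleton. Guo and Mousa obtained one by a different walk (see [AS26, §1.2]). We use this result as a subroutine. It does not by itself count MECs, because the ratio of MECs to DAGs is exponentially small already for a path.

Our analysis uses the Bochner method for Markov chains [BCDP06], which also appears in [AS26, CL26]. Applying the Hodge index theorem to graph invariants is due to Huh [Huh12] and Huh and Katz [HK12]. Hodge-type inequalities were used to prove rapid mixing in [ALOV19, LLO25].

**Technical Overview.** The DAGs with skeleton $G$ are equinumerous with certain spanning forests of $G$, the NBC forests. We show that, for triangle-free $G$, the MECs are equinumerous with the NBC forests that have no *matched* component. A matched tree contains a perfect matching and remains NBC when that matching is contracted.

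We give each matched component a weight $w$ and lower $w$ from $1$ to nearly $0$. To sample, we run a chain that splits and merges the vertex sets of the components. The weight of a vertex set is a difference: the number of its NBC trees, minus one term for each of its perfect matchings. We choose the transition rates to be differences of the same kind. The Bochner expansion then becomes a sum of squares plus one remainder for each component. That remainder is a quantity we call the *slack* of the component, minus a multiple of the slacks of its matching contractions. We show that it is nonnegative by blowing up one subvariety per perfect matching and applying the Hodge index theorem.

**Paper Structure.** Section 2 contains the definitions. Section 3 proves the forest formula, the slack inequality and the resulting Poincaré inequality. Section 4 gives the algorithms, and Section 5 bounds their running time. Section 6 proves Theorem 1.2, and Section 7 lists open problems.

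## 2 Preliminary

### 2.1 Existing definitions and related results

The input graph $G=(V,E)$ is simple, with $n$ vertices and $m\ge1$ edges. For $S\subseteq V$, put $z(S)=|\mathrm{MEC}(G[S])|$, with $z(\varnothing)=1$. We write $a(H)$ for the number of acyclic orientations of $H$. A contraction $H/F$ keeps parallel edges. Every vertex is its own ancestor and descendant. A matching $F$ is *induced* if no other edge joins two vertices of $V(F)$.

A *connected partition* of $H$ is a partition of $V(H)$ into *blocks* that induce connected subgraphs. Let $\Pi(H)$ be the set of connected partitions, and $\Pi_j(H)$ the set of those with $j$ blocks. Members of $\Pi_2(H)$ are *splits*. We write $A\sim B$ if an edge joins the distinct blocks $A$ and $B$.

**Definition 2.1 (NBC tree).** Order the edges of a multigraph $H$. A spanning tree is an *NBC (no-broken-circuit) tree* if no edge outside it is the smallest edge of its fundamental cycle. The number $\mu(H)$ of NBC trees does not depend on the order. Write $\mu(T)=\mu(G[T])$, and $\mu(P)=\prod_{T\in P}\mu(H[T])$ for $P\in\Pi(H)$. An *NBC forest* is a connected partition together with an NBC tree on each block.

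**Proposition 2.2 ([Whi32, Sta73, GZ83]).** *Let $H$ be loopless.*

1. *$\sum_{P\in\Pi(H)}\mu(P)=a(H)$.*
2. *$\sum_{P\in\Pi(H)}(-1)^{|P|}\mu(P)$ equals $(-1)^{|V(H)|}$ if $H$ has no edges, and $0$ otherwise.*
3. *For each vertex $v$, exactly $\mu(H)$ acyclic orientations have $v$ as their only source.*
4. *Let $e=uv$ be the smallest edge. Deleting $e$ is a bijection from the NBC trees of $H$ to the two-component NBC forests that separate $u$ from $v$.*

Items 1 and 2 evaluate the chromatic polynomial at $-1$ and $1$. Item 4 follows directly from the definition.

**Theorem 2.3 ([AS26, Theorem 1.1 and Corollary 1.2]).** *There is an FPRAS for the number of no-broken-circuit bases of a matroid given by an independence oracle. In particular, there is an FPRAS for $\mu(H)$ and for $a(H)$.*

**Corollary 2.4.** *Given a connected graph $H$, one can sample each of the following within distance $\delta$ of uniform, in time $\mathrm{poly}(|H|,1/\delta)$:*

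1. *an NBC tree for a given edge order;*
2. *an acyclic orientation whose only source is a given vertex $v$.*

*Proof.* Both problems are self-reducible, so the standard reduction from sampling to counting applies [JVV86]. For item 1, let $e$ be the largest edge. The NBC trees that avoid $e$ are those of $H-e$, and the others correspond to those of $H/e$. For item 2, discard parallel copies and take an edge $e=vu$. The orientations in which $v$ is the only parent of $u$ correspond to those of $H/e$, and the others to those of $H-e$. ∎

The next two results are used only in Section 3.2. Let $(x_e)$ be nonzero linear forms that span the dual of $\mathbb C^{d+1}$. Let $M$ be their matroid, and let $U_M\subseteq\mathbb P^d$ be the set on which none of them vanishes.

**Proposition 2.5 (Wonderful variety; [DP95, HK12], [BHMPW22, §2]).** *There is a smooth irreducible projective variety $X_M\supseteq U_M$ of dimension $d$ with the following properties.*

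1. *The complement of $U_M$ is a union of smooth divisors $D_K$, one for each nonempty proper flat $K$. Divisors of incomparable flats are disjoint.*
2. *The map $x\mapsto(1/x_e)_e$ extends to a morphism $\pi_M$ from $X_M$ to projective space. The pullback $\beta_M$ of the hyperplane class equals $\sum_{K\not\ni e}D_K$ for each $e$. The number $\beta_M^d$ counts the no-broken-circuit bases of $M$.*
3. *$D_K\cong X_{M|K}\times X_{M/K}$. On $D_K$, the map $\pi_M$ is $\pi_{M|K}$ applied to the first factor. For $K'\supsetneq K$, the class $D_{K'}$ restricts to $D_{K'\setminus K}$ on the second factor. The class $D_K$ restricts to $-\alpha-\beta_{M/K}$, where $\alpha$ comes from the first factor.*
4. *If $K$ is the smallest flat with $x\in D_K$, then the first coordinate of $x$ lies in $U_{M|K}$. So $\pi_M(x)$ has support exactly $K$.*

For the cycle matroid of a connected graph $H$, we take $x_{uv}=x_u-x_v$ and $d=|V(H)|-2$. Flats correspond to partitions $P\in\Pi(H)$, by taking the edges inside the blocks. This flat has rank $|V(H)|-|P|$ and has $\mu(P)$ no-broken-circuit bases.

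A divisor class is *nef* if it has nonnegative degree on every curve. For example, $\beta_M$ is nef.

**Theorem 2.6 (Hodge index theorem; see [Laz04, §1.6]).** *Let $\omega$ be a nef class on a smooth irreducible projective variety of dimension $d\ge2$. The form $\langle\xi,\eta\rangle=\xi\eta\,\omega^{d-2}$ on real divisor classes has at most one positive eigenvalue. Hence $\langle\xi,\xi\rangle\le\langle\xi,\eta\rangle^2/\langle\eta,\eta\rangle$ whenever $\langle\eta,\eta\rangle>0$.*

### 2.2 New terminologies and related results

**Definition 2.7 (Free vertex, source tree).** A vertex of a DAG is *free* if each of its ancestors has at most one parent. The free vertices induce a forest, and each component is directed away from a source of the DAG. These components are the *source trees*.

The next lemma is a special case of the theory of essential graphs [AMP97]. We include a direct proof.

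**Lemma 2.8.** *Let $D$ be a DAG with a triangle-free skeleton. The DAGs equivalent to $D$ are exactly those obtained by choosing a root in each source tree and directing that tree away from it. They all have the same undirected source trees.*

*Proof.* Since there are no triangles, any two arcs with the same head form a v-structure. Re-rooting keeps the parents of every non-free vertex and leaves each free vertex with at most one parent. It therefore preserves acyclicity, the v-structures and the set of free vertices.

Conversely, let $D'$ be equivalent to $D$. A vertex with at least two parents in $D$ has the same parents in $D'$, and every other vertex has at most one parent in $D'$. We show, along a topological order of $D$, that every non-free vertex $v$ keeps its parents. We may assume that $v$ has a single parent $u$. Then $u$ is non-free and keeps its parents, so $u\to v$ in $D'$, as required. Thus $D$ and $D'$ differ only inside source trees. An orientation of a tree with all in-degrees at most one is directed away from a root. ∎

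From now on, fix an order on $E$.

**Definition 2.9 (Matched tree).** An NBC tree $\tau$ of $G[T]$ is *matched* if it contains a perfect matching $F$ of $G[T]$ and $\tau\setminus F$ is an NBC tree of $G[T]/F$. For an NBC forest $\varphi$, let $\kappa(\varphi)$ be the number of its matched components.

A tree has at most one perfect matching, so this property can be tested in polynomial time.

**Observation 2.10.** *The number of matched trees of $G[T]$ is*
$$b(T)=\sum_F\mu(G[T]/F),$$
*where $F$ ranges over the perfect matchings of $G[T]$. In particular, $b(T)\le\mu(T)$.*

*Proof.* Let $\tau'$ be an NBC tree of $G[T]/F$. The fundamental cycle of an edge with respect to $F\cup\tau'$ contains its fundamental cycle with respect to $\tau'$. So $F\cup\tau'$ is an NBC tree, and it determines $F$. ∎

**Definition 2.11 (Slack).** Let $H$ be a connected loopless multigraph and let $\psi:\Pi_2(H)\to\mathbb R$. For $\rho\in\Pi_3(H)$, write $\sigma\succ\rho$ if the split $\sigma$ arises by merging two blocks of $\rho$. There are $k_\rho\in\{2,3\}$ such splits. Put
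$$q_\rho=\frac1{k_\rho-1}\Big(\sum_{\sigma\succ\rho}\psi_\sigma\Big)^2-\sum_{\sigma\succ\rho}\psi_\sigma^2,$$
$$\ell_H=\sum_{\sigma}\mu(\sigma)\psi_\sigma,\qquad Q_H=\sum_{\sigma}\mu(\sigma)\psi_\sigma^2+\sum_{\rho}\mu(\rho)q_\rho .$$
The *slack* of $H$ at $\psi$ is $\mathrm{sl}(H)=\ell_H^2/\mu(H)-Q_H$.

If $F$ is a perfect matching of $H$, then $\Pi(H/F)$ is naturally a subset of $\Pi(H)$. So $\psi$ also defines $\ell_{H/F}$, $Q_{H/F}$ and $\mathrm{sl}(H/F)$, with the weights $\mu$ computed in $H/F$. We abbreviate $\mu_F=\mu(H/F)$, $\ell_F=\ell_{H/F}$ and $Q_F=Q_{H/F}$.

## 3 Counting MECs of a Triangle-Free Graph

**Problem 1.** *Input:* a triangle-free graph $G$ and $\varepsilon>0$. *Output:* $|\mathrm{MEC}(G)|$ up to a factor $1\pm\varepsilon$.

### 3.1 A forest formula for the number of MECs

**Theorem 3.1.** *If $G$ is triangle-free, then*
$$|\mathrm{MEC}(G)|=\sum_{F\text{ induced matching}}(-1)^{|F|}\,a(G-V(F))=\sum_{P\in\Pi(G)}\ \prod_{T\in P}\big(\mu(T)-b(T)\big).$$
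*So $|\mathrm{MEC}(G)|$ is the number of NBC forests of $G$ with no matched component.*

*Proof.* Consider an MEC together with a choice of one vertex or one edge in each of its source trees. Give this object the sign $(-1)^{|F|}$, where $F$ is the set of chosen edges. A tree has one more vertex than it has edges, so the signed count is $|\mathrm{MEC}(G)|$.

The set $F$ is an induced matching. Fix a first endpoint for every edge of $G$. Root each source tree at its chosen vertex, or at the first endpoint of its chosen edge. In the resulting DAG, each edge of $F$ leaves its first endpoint, and every other edge that meets $V(F)$ leaves $V(F)$.

For a given induced matching $F$, there are $a(G-V(F))$ such DAGs. In each of them the first endpoints are sources and the second endpoints are free. By Lemma 2.8, each arises from exactly one object with chosen edges $F$. This proves the first equality.

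For the second, expand the product and use Observation 2.10. Collect the matchings chosen in the $b$-factors into one matching $F$ of $G$. By Proposition 2.2(1), the last expression in the theorem equals
$$\sum_{F\text{ matching}}a(G-V(F))\sum_{P'\in\Pi(G[V(F)]/F)}(-1)^{|P'|}\mu(P').$$
By Proposition 2.2(2), the inner sum is $(-1)^{|F|}$ if $F$ is induced, and $0$ otherwise. ∎

For the 4-cycle, the first formula gives $14-4\cdot2=6$. For the bistar with $p$ and $q$ leaves it gives $2^{p+q+1}-p2^q-q2^p-1$. Both values agree with [RSU18].

For $w\in(0,1]$, let $\Pr_w$ be the distribution on NBC forests proportional to $w^{\kappa(\varphi)}$, and let $Z_w=\sum_\varphi w^{\kappa(\varphi)}$. Then $Z_1=a(G)$ and $Z_w\Pr_w[\kappa=0]=|\mathrm{MEC}(G)|$.

**Lemma 3.2.** *$\mathbb E_w[\kappa]\le mw$. In particular, $\Pr_{w_*}[\kappa=0]\ge1/2$ for $w_*=1/(2m)$.*

*Proof.* Given a forest $\varphi$ and a matched component $\tau$, delete a leaf edge $e$ of $\tau$. Both pieces are NBC trees of odd order, so neither is matched. The map $(\varphi,\tau)\mapsto(\varphi-e,e)$ is injective and lowers $\kappa$ by one. Hence $\sum_\varphi\kappa(\varphi)w^{\kappa(\varphi)}\le mwZ_w$. ∎

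### 3.2 The slack inequality

**Lemma 3.3.** *For every connected loopless multigraph $H$ and every $\psi$, we have $\mathrm{sl}(H)\ge0$. If $H$ is simple, then moreover*
$$\mathrm{sl}(H)\ \ge\sum_{F\text{ perfect matching of }H}\mathrm{sl}(H/F).\tag{1}$$

*Proof.* If $H$ has at most three vertices, then $\mathrm{sl}(H)=0$. This is immediate for one or two vertices. For three vertices there is a single $\rho$, all the weights $\mu(\sigma)$ and $\mu(\rho)$ equal $1$, and $\mu(H)=k_\rho-1$.

Now let $d=|V(H)|-2\ge2$. Let $X,\pi,\beta$ be as in Proposition 2.5 for the cycle matroid $M$ of $H$. Define
$$\xi=\sum_\sigma\psi_\sigma D_\sigma+\sum_\rho\frac{\sum_{\sigma\succ\rho}\psi_\sigma}{k_\rho-1}\,D_\rho .$$

**Claim 3.4.** *$\beta^d=\mu(H)$, $\ \xi\beta^{d-1}=\ell_H$, and $\xi^2\beta^{d-2}=Q_H$.*

*Proof of the claim.* The first identity is Proposition 2.5(2). By Proposition 2.5(3), $D_K\beta^j=0$ whenever $j\ge\operatorname{rk}K$. A split has rank $d$, and each $\rho$ has rank $d-1$. The same item gives, for $\sigma\succ\rho$,
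$$D_\sigma\beta^{d-1}=\mu(\sigma),\qquad D_\sigma D_\rho\beta^{d-2}=\mu(\rho),\qquad D_\rho^2\beta^{d-2}=-(k_\rho-1)\mu(\rho).$$
Take an edge $e$ between the two blocks of $\sigma$, and multiply $\beta=\sum_{K\not\ni e}D_K$ by $D_\sigma\beta^{d-2}$. This gives
$$D_\sigma^2\beta^{d-2}=\mu(\sigma)-\sum_{\rho\prec\sigma}\mu(\rho).$$
All other products in $\xi^2$ involve incomparable flats and vanish. Expanding $\xi\beta^{d-1}$ and $\xi^2\beta^{d-2}$ proves the claim. ∎

Theorem 2.6 with $\omega=\eta=\beta$ now gives $\mathrm{sl}(H)\ge0$.

If $H$ has no perfect matching, or has at most six vertices, then the right side of (1) is zero. So assume that $H$ has $2r\ge8$ vertices and a perfect matching. Then $d=2r-2$ and $d-2\ge r$. Each perfect matching is an independent flat of $M$, because $H$ is simple.

**Claim 3.5.** *There is a linear subspace $\Lambda\subseteq\mathbb P(\mathbb C^{E(H)})$ that meets $\pi(X)$ in finitely many points and contains, for each perfect matching $F$, a point $p_F$ with support exactly $F$.*

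*Proof of the claim.* Let $W$ be the space of vectors $y$ for which $\sum_{e\ni v}y_e$ is the same at every vertex $v$. It contains the indicator vector of every perfect matching.

Let $K$ be a nonempty flat. The unsigned incidence vectors of the edges of a forest are linearly independent, so $\dim(W\cap\mathbb C^K)\le|K|-\operatorname{rk}K+1$. The points with support exactly $K$ form a torus of dimension $|K|-1$. Inside this torus, $\mathbb P(W)$ has dimension at most $|K|-\operatorname{rk}K$, and $\pi(X)$ has dimension $\operatorname{rk}K-1$ by Proposition 2.5(4).

By Kleiman's theorem [Kle74], a general torus translate of the first set meets the second in finitely many points. There are finitely many flats, so we may take $\Lambda=\mathbb P(\theta W)$ for a general invertible diagonal matrix $\theta$. ∎

Since $F$ is independent, $\pi_{M|F}$ maps $U_{M|F}$ bijectively onto the torus of points with support $F$. By Proposition 2.5(3) and (4), the fibre over $p_F$ is therefore
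$$Y_F=\{\text{point}\}\times X_{M/F}\subseteq D_F .$$
The $Y_F$ are pairwise disjoint and smooth of codimension $r$. Write $\beta_F=\beta_{M/F}$. The normal bundle $N_F$ of $Y_F$ in $X$ fits into an exact sequence
$$0\to\mathcal O^{\,r-1}\to N_F\to\mathcal O(-\beta_F)\to0.\tag{2}$$
Blow up all the $Y_F$, and let $\mathsf E_F$ be the exceptional divisors. We keep the same names for pulled-back classes and maps. Put
$$\omega=\beta-\sum_F\mathsf E_F .$$

**Claim 3.6.** *$\omega$ is nef.*

*Proof of the claim.* Let $C$ be an irreducible curve in the blow-up.

Suppose first that $\pi(C)$ is a curve. By Claim 3.5, some hyperplane contains $\Lambda$ but not $\pi(C)$. Its pullback is an effective divisor that contains every $\mathsf E_F$ and does not contain $C$. Subtracting $\sum_F\mathsf E_F$ leaves an effective divisor of class $\omega$ that does not contain $C$. So $\omega\cdot C\ge0$.

Now suppose that $\pi(C)$ is a point, so $\beta\cdot C=0$. Either $C$ misses all the exceptional divisors and $\omega\cdot C=0$, or $C$ lies in one $\mathsf E_F$. By (2), the conormal bundle $N_F^\vee$ is an extension of nef bundles, so it is nef [Laz04, Theorem 6.2.12]. This says that $-\mathsf E_F$ is nef on $\mathsf E_F$. Hence $\omega\cdot C=-\mathsf E_F\cdot C\ge0$. ∎

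We now compute the form $\langle\cdot,\cdot\rangle$ of Theorem 2.6 for this $\omega$. By (2), the total Chern class of $N_F$ is $1-\beta_F$. For $j\ge r$ and a class $\zeta$ of codimension $d-j$ on $X$, the Segre class formula [Ful98, Corollary 4.2.2] gives
$$(-\mathsf E_F)^j\,\zeta=-\beta_F^{\,j-r}\cdot\zeta|_{Y_F}.\tag{3}$$

The flat $F$ has rank $r\le d-2$, so it is none of the $\sigma$ or $\rho$. Hence $\xi|_{Y_F}$ is the class that $\psi$ defines for the graph $H/F$, and Claim 3.4 applies to it. Also $\beta\,\mathsf E_F=0$, and $\mathsf E_F\mathsf E_{F'}=0$ for $F\ne F'$. So $\omega^{d-2}=\beta^{d-2}+\sum_F(-\mathsf E_F)^{d-2}$. Using (3) with $j=d-2,\ d-1,\ d$, we obtain
$$\langle\beta,\beta\rangle=\mu(H),\qquad\langle\beta,\xi\rangle=\ell_H,\qquad\langle\beta,\mathsf E_F\rangle=0,$$
$$\langle\xi,\xi\rangle=Q_H-\sum_FQ_F,\qquad\langle\xi,\mathsf E_F\rangle=\ell_F,\qquad\langle\mathsf E_F,\mathsf E_F\rangle=-\mu_F .$$
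Apply Theorem 2.6 to the class $\xi+\sum_F(\ell_F/\mu_F)\mathsf E_F$, with $\eta=\beta$. The result is
$$Q_H-\sum_FQ_F+\sum_F\frac{\ell_F^2}{\mu_F}\le\frac{\ell_H^2}{\mu(H)},$$
which is (1). This completes the proof of Lemma 3.3. ∎

### 3.3 A Poincaré inequality for connected partitions

Fix $w\in(0,1]$, and put
$$t=1-w,\qquad\gamma(T)=t\,b(T),\qquad\nu(T)=\mu(T)-\gamma(T),\qquad\nu(P)=\prod_{T\in P}\nu(T).$$
Then $\nu(T)\ge w\mu(T)$. Under $\Pr_w$, the forest has partition $P$ with probability $\nu(P)/Z_w$. For connected sets $A_1,\dots,A_j$, not necessarily distinct, define
$$c(A_1,\dots,A_j)=\prod_i\mu(A_i)-\prod_i\gamma(A_i)>0 .$$
A partition used as an argument of $c$ stands for the list of its blocks. For blocks $A\sim B$ of $P$, let $P^{AB}$ be the partition in which they are merged.

**Theorem 3.7.** *Let $f:\Pi(G)\to\mathbb R$ satisfy $\sum_P\nu(P)f(P)=0$. Then*
$$\sum_P\nu(P)f(P)^2\ \le\ \mathcal D(f):=\sum_P\ \sum_{\{A,B\}\subseteq P,\ A\sim B}c(A,B)\,\nu(P\setminus\{A,B\})\,\big(f(P^{AB})-f(P)\big)^2 .$$

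*Proof.* Consider the continuous-time chain with the following moves:

- merge blocks $A\sim B$ at rate $c(A,B)/(\nu(A)\nu(B))$;
- replace a block $T$ by a split $\sigma$ of $G[T]$ at rate $c(\sigma)/\nu(T)$.

This chain is irreducible and reversible with respect to $\nu$. Its generator $L$ satisfies $\mathcal D(f)=-\sum_P\nu(P)f(P)\,Lf(P)$. We prove that, for every $f$,
$$\sum_P\nu(P)\,(Lf(P))^2\ge\mathcal D(f).\tag{4}$$
Then every eigenvalue $\lambda$ of $-L$ satisfies $\lambda^2\ge\lambda$. So every nonzero eigenvalue is at least $1$, and the theorem follows.

Fix $P$, and put $g_{AB}=f(P^{AB})-f(P)$. For $T\in P$ and a split $\sigma$ of $G[T]$, let $\psi_\sigma$ be the change in $f$ when $T$ is replaced by $\sigma$. The moves that involve $T$ contribute to $Lf(P)$ the amount
$$u_T=\frac1{\nu(T)}\Big(\sum_{A\sim T}\frac{c(T,A)}{\nu(A)}\,g_{TA}+\sum_\sigma c(\sigma)\psi_\sigma\Big).$$

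**Claim 3.8.** *With the first sum taken over ordered pairs, including $A=B$,*
$$\nu(T)u_T^2\ \ge\sum_{A,B\sim T}\frac{c(T,A,B)}{\nu(A)\nu(B)}\,g_{TA}g_{TB}+2\sum_{A\sim T}\sum_\sigma\frac{c(\sigma,A)}{\nu(A)}\,g_{TA}\psi_\sigma+\sum_{\rho\in\Pi_3(G[T])}c(\rho)q_\rho .$$

*Proof of the claim.* Let $H=G[T]$, and put
$$x=\sum_{A\sim T}\frac{\mu(A)}{\nu(A)}g_{TA},\qquad y=\sum_{A\sim T}\frac{\gamma(A)}{\nu(A)}g_{TA}.$$
Extend $b$ multiplicatively to partitions. Choosing a perfect matching in each block is the same as choosing a perfect matching of $H$ with no edge between blocks. Hence
$$\sum_F\ell_F=\sum_\sigma b(\sigma)\psi_\sigma,\qquad\sum_FQ_F=\sum_\sigma b(\sigma)\psi_\sigma^2+\sum_\rho b(\rho)q_\rho .$$
It follows that
$$\mu(T)x+\ell_H=\nu(T)u_T+\sum_Ft(\mu_Fy+t\ell_F),\qquad\mu(T)=\nu(T)+\sum_Ft\mu_F .$$
By the Cauchy–Schwarz inequality,
$$\begin{aligned}\nu(T)u_T^2&\ge\frac{(\mu(T)x+\ell_H)^2}{\mu(T)}-\sum_F\frac{t(\mu_Fy+t\ell_F)^2}{\mu_F}\\&=\Big[\mu(T)x^2-\gamma(T)y^2\Big]+\Big[2x\ell_H-2t^2y\sum_F\ell_F\Big]+\Big[\frac{\ell_H^2}{\mu(T)}-t^3\sum_F\frac{\ell_F^2}{\mu_F}\Big].\end{aligned}$$
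The first two brackets are the first two terms in the claim. By Lemma 3.3 and $0\le t\le1$, the third bracket is at least
$$Q_H-t^3\sum_FQ_F=\sum_\sigma\big(\mu(\sigma)-t^3b(\sigma)\big)\psi_\sigma^2+\sum_\rho c(\rho)q_\rho\ \ge\ \sum_\rho c(\rho)q_\rho .\qquad∎$$

Two distinct moves from $P$ share at most one block, and a merge involves two blocks. Therefore
$$(Lf(P))^2=\sum_{T\in P}u_T^2-\sum_{\{A,B\}:A\sim B}\Big(\frac{c(A,B)\,g_{AB}}{\nu(A)\nu(B)}\Big)^2+J(P),$$
where $J(P)$ collects the products of two moves with no block in common. Multiply by $\nu(P)$, apply Claim 3.8, and sum over $P$. Each resulting term belongs to exactly one group of the following three kinds. In each group, $\nu_0$ denotes the product of $\nu$ over the blocks that are not involved.

**Case 1: two disjoint pairs of blocks.** Let $P_{00}$ have four distinct blocks with $A\sim B$ and $A'\sim B'$. Merging one or both pairs gives $P_{10},P_{01},P_{11}$. Write $f_{ij}=f(P_{ij})$. At each of these four partitions, the corresponding term of $\nu J$ has coefficient $2\nu_0c(A,B)c(A',B')$. The four terms add up to
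$$2\nu_0\,c(A,B)\,c(A',B')\,(f_{00}-f_{10}-f_{01}+f_{11})^2\ge0 .$$

**Case 2: three blocks with a connected union.** Let $A,B,C$ be such blocks of $P_0$. Let $P_1,\dots,P_k$, with $k\in\{2,3\}$, be obtained by merging two adjacent ones, and let $P_*$ be obtained by merging all three. Put $a_i=f(P_i)-f(P_0)$ and $s=f(P_*)-f(P_0)$.

The group consists of off-diagonal terms of the first sum in Claim 3.8 at $P_0$, terms of the second sum at $P_1,\dots,P_k$, and one term of the third sum at $P_*$. They all carry the factor $\nu_0c(A,B,C)$. Apart from this factor, they add up to
$$\sum_{i\ne j}a_ia_j-2\sum_ia_i(s-a_i)+\frac{\big(\sum_i(a_i-s)\big)^2}{k-1}-\sum_i(a_i-s)^2=\frac{k}{k-1}\Big(\sum_ia_i-s\Big)^2\ge0 .$$

**Case 3: one pair of blocks.** The remaining terms are multiples of some $g_{AB}^2$. The total coefficient of $g_{AB}^2$ is $\nu_0$ times
$$\frac{c(A,B,B)}{\nu(B)}+\frac{c(B,A,A)}{\nu(A)}-\frac{c(A,B)^2}{\nu(A)\nu(B)}=\mu(A)\mu(B)+\gamma(A)\gamma(B)\ \ge\ c(A,B).$$
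To check the equality, put $p=\gamma(A)/\mu(A)$ and $q=\gamma(B)/\mu(B)$. After clearing denominators, it reads
$$(1-pq^2)(1-p)+(1-p^2q)(1-q)-(1-pq)^2=(1-p)(1-q)(1+pq).$$

Cases 1 and 2 contribute nonnegative amounts, and Case 3 contributes at least $\mathcal D(f)$. This proves (4) and completes the proof of Theorem 3.7. ∎

## 4 Algorithms for Counting and Sampling MECs

In this section we treat the samplers of Corollary 2.4 as exact. Section 5 accounts for their errors.

### 4.1 Sampling weighted forests

> **Algorithm 1: Step$(P,w)$**
> 1. With probability $1/2$, return $P$. Otherwise choose an edge $e$ uniformly at random.
> 2. If $e$ joins two blocks, obtain $P'$ by merging them.
> 3. If $e$ lies inside a block $T$, draw a uniform NBC tree of $G[T]$ for an order in which $e$ is smallest. Delete $e$ from it, and obtain $P'$ by splitting $T$ accordingly.
> 4. For each block of $P'$ that is not a block of $P$, draw a fresh uniform NBC tree for the fixed order. If $j$ of these trees are matched, return $P'$ with probability $w^j$. Otherwise return $P$.

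**Lemma 4.1.** *This chain is reversible with respect to $\nu$, and its spectral gap is at least $w^3/(2m)$.*

*Proof.* Let $m_{AB}\ge1$ be the number of edges between blocks $A\sim B$ of $P$. The merge is proposed with probability $m_{AB}/(2m)$. By Proposition 2.2(4), the reverse split is proposed with probability $\frac{m_{AB}}{2m}\cdot\frac{\mu(A)\mu(B)}{\mu(A\cup B)}$. Each new block $T$ contributes a factor $\nu(T)/\mu(T)$ to the acceptance probability. So in both directions, weight times transition probability equals
$$\frac{m_{AB}}{2m}\,\nu(P\setminus\{A,B\})\,\frac{\nu(A)\nu(B)\nu(A\cup B)}{\mu(A\cup B)}\ \ge\ \frac{w^3}{2m}\,\nu(P\setminus\{A,B\})\,c(A,B).$$
The bound on the gap follows from Theorem 3.7. ∎

To sample from $\Pr_w$, run the chain from the partition into singletons. Then, in each block, draw uniform NBC trees until one is kept. A matched tree is kept with probability $w$, and an unmatched tree is always kept.

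### 4.2 Counting

Let $w_0=1$ and $w_{i+1}=\max\{w_*,(1-1/n)w_i\}$, and let $h$ be the first index with $w_h=w_*$. By Theorem 3.1,
$$|\mathrm{MEC}(G)|=a(G)\cdot\prod_{i=0}^{h-1}\mathbb E_{w_i}\big[(w_{i+1}/w_i)^{\kappa}\big]\cdot\Pr\nolimits_{w_*}[\kappa=0].\tag{5}$$

> **Algorithm 2: Count-MEC$(G,\varepsilon)$**
> 1. Estimate $a(G)$ using Theorem 2.3.
> 2. Estimate each other factor of (5) by the mean of $O(h/\varepsilon^2)$ independent samples.
> 3. Return the product of the estimates.

Each sampled variable lies in $[0,1]$ and has mean at least $1/2$. For the last factor this is Lemma 3.2. For the others it follows from $\kappa\le n/2$. So each variable has relative variance at most $1$. With suitable constants, Chebyshev's inequality shows that the output is within a factor $1\pm\varepsilon$ with probability at least $7/8$.

### 4.3 Sampling

Theorem 3.1 is an equality of numbers and gives no bijection, so sampling MECs needs one more step. For $v\in S\subseteq V$, we first draw a set $T$ with $v\in T\subseteq S$, with probability proportional to $\mu(T)z(S\setminus T)$.

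> **Algorithm 3: Draw$(S,v)$.** Repeat until a set is returned:
> 1. Sample a forest of $G[S]$ from $\Pr_{w_*}$. Let $\tau$ be its component containing $v$.
> 2. If no other component is matched, return $V(\tau)$ with probability $1$ if $\tau$ is matched, and with probability $w_*$ if it is not.

All forests whose other components are unmatched have the same probability of being sampled and accepted. By Theorem 3.1, exactly $\mu(T)z(S\setminus T)$ of them have $V(\tau)=T$. So the output has the stated law. By Lemma 3.2, each round succeeds with probability at least $w_*/2$.

**Definition 4.2 (Peeling).** A *peeling* of $(S,v)$ is a sequence $C=((v_0,T_0),\dots,(v_k,T_k))$ with the following properties, where $S_0=S$ and $S_{i+1}=S_i\setminus T_i$:

- $v_0=v$;
- $v_i\in T_i\subseteq S_i$, and $G[T_i]$ is connected;
- for $i<k$, the vertex $v_{i+1}$ is the only neighbor of $v_i$ in $S_{i+1}$.

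The peeling is *anchored* if $v_k$ has at least two neighbors in $S_{k+1}$. It is *complete* if it is anchored, or if $k=0$ and $v$ has no neighbor in $S_1$.

A *filling* of $C$ consists of an MEC of $G[S_{k+1}]$ and, for each $i$, an acyclic orientation of $G[T_i]$ whose only source is $v_i$. By Proposition 2.2(3), the number of fillings is
$$\mathrm{wt}(C)=z(S_{k+1})\prod_i\mu(T_i).$$
To *glue* a filling, choose a member of its MEC and direct every edge between $S_{i+1}$ and $T_i$ towards $T_i$. The result is a DAG on $S$ whose MEC does not depend on the chosen member.

**Lemma 4.3.** *Gluing is a bijection from the filled complete peelings of $(S,v)$ to $\mathrm{MEC}(G[S])$. Moreover, the sum of $\mathrm{wt}(C)$ over all peelings of $(S,v)$ is at most $n^2z(S)$.*

*Proof.* Define the *trace* of a DAG $D$ with skeleton $G[S]$ as follows. Start with $v_0=v$. Let $T_i$ be the set of descendants of $v_i$ in $D[S_i]$. If $v_i$ has exactly one parent, call it $v_{i+1}$ and continue. Otherwise stop.

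The parents of $v_i$ are exactly its neighbors in $S_{i+1}$. So every initial segment of the trace is a peeling. Restricting $D$ gives it a filling, and this filling glues to the MEC of $D$. Conversely, every filled peeling is an initial segment of the trace of its glued DAG.

The sets $T_i$ avoid every source tree that does not contain $v$. Re-rooting such a tree therefore changes neither the trace nor the fillings. By Lemma 2.8, an MEC has one filled trace if $v$ is not free, and one for each root of the source tree of $v$ otherwise. So at most $n^2$ filled peelings glue to any given MEC.

A complete peeling must be an entire trace. If $v$ is not free, its trace ends at a vertex with at least two parents and is complete. If $v$ is free, its trace ends at the root, and it is complete exactly when the root is $v$. In both cases, exactly one filled complete peeling glues to the MEC. ∎

> **Algorithm 4: Peel$(S,v)$.** Repeat until a peeling is returned:
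> 1. $T\leftarrow\mathrm{Draw}(S,v)$.
> 2. If $v$ does not have exactly one neighbor in $S\setminus T$, return $((v,T))$.
> 3. Otherwise let $u$ be that neighbor, and set $C\leftarrow\mathrm{Peel}(S\setminus T,u)$. If $C$ is anchored, return $(v,T)$ followed by $C$.

**Lemma 4.4.** *Peel$(S,v)$ returns each complete peeling $C$ with probability $\mathrm{wt}(C)/z(S)$. The expected number of calls to Draw, including those made in recursive calls, is at most $n^2$.*

*Proof.* Let $Y=\sum_{T\ni v}\mu(T)z(S\setminus T)$. By induction on $|S|$, one round returns a given complete peeling $C$ with probability $\mathrm{wt}(C)/Y$. By Lemma 4.3, these probabilities sum to $z(S)/Y$. This proves the first statement.

The expected number of rounds is $Y/z(S)$. So the expected number of rounds that draw a given $T$ is $\mu(T)z(S\setminus T)/z(S)$. By induction again, the expected total number of calls is $\sum_C\mathrm{wt}(C)/z(S)$, summed over all peelings. Lemma 4.3 bounds this by $n^2$. ∎

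> **Algorithm 5: Sample-MEC$(S)$**
> 1. If $S=\varnothing$, return the empty DAG. Otherwise pick $v\in S$ and run Peel$(S,v)$.
> 2. For each $i$, draw a uniform acyclic orientation of $G[T_i]$ whose only source is $v_i$.
> 3. Run Sample-MEC$(S_{k+1})$ and return the glued DAG.

By Lemmas 4.3 and 4.4 and induction on $|S|$, the MEC of the output is uniform on $\mathrm{MEC}(G[S])$.

## 5 Time Complexity

**Lemma 5.1.** *For $w\ge w_*$ and any $S\subseteq V$, one can sample a forest of $G[S]$ within distance $\delta$ of $\Pr_w$ in time $\mathrm{poly}(n,1/\delta)$.*

*Proof.* The chain of Algorithm 1 is lazy. By Lemma 4.1, its gap is at least $1/(16m^4)$. The partition into singletons has stationary probability $1/Z_w\ge2^{-m}$. So $O(m^4(m+\log(1/\delta)))$ steps suffice. Each step draws at most three NBC trees. Turning the partition into a forest takes at most $2m$ draws per block in expectation.

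It remains to replace exact draws by approximate ones. Suppose an algorithm makes at most $R$ steps and exact draws in expectation. Stop it after $2R/\delta$ of them, and replace each draw by one within distance $\delta^2/(4R)$. By Markov's inequality and a union bound, its output law changes by at most $\delta$. Corollary 2.4 supplies such draws in polynomial time. Biased coins are simulated in the same way. Rescaling $\delta$ finishes the proof. ∎

*Proof of Theorem 1.1.* In Algorithm 2 we have $h=O(n\log2m)$. The algorithm uses $O(h^2/\varepsilon^2)$ forests and one estimate of $a(G)$. Sample the forests by Lemma 5.1, with total error at most $1/8$. The success probability is then at least $3/4$.

Algorithm 5 calls Peel at most $n$ times. By Lemma 4.4, it calls Draw at most $n^3$ times in expectation, and each call uses at most $4m$ forests in expectation. It also draws at most $n$ orientations. Now apply Lemma 5.1, Corollary 2.4 and the truncation argument above. ∎

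## 6 Hardness

*Proof of Theorem 1.2(1).* Computing $a(G)$ is #P-hard for planar bipartite graphs [VW92]. Attach $k$ leaves to every vertex of such a graph $G$. The new graph $G_k$ is also planar and bipartite.

Apply the first formula of Theorem 3.1 to $G_k$. The empty matching contributes $2^{kn}a(G)$. An induced matching with $i$ leaf edges and $j$ edges of $G$ contributes at most $2^m2^{k(n-i-2j)}$ in absolute value. There are at most $\binom nik^i\binom mj$ such matchings. Hence
$$\big|\,2^{-kn}|\mathrm{MEC}(G_k)|-a(G)\big|\le2^m\big((1+k2^{-k})^{n+m}-1\big).$$
For $k=4(n+m)$ the right side is less than $1/2$, so rounding recovers $a(G)$. ∎

*Proof of Theorem 1.2(2).* Take a loopless digraph with $p$ vertices, called *terminals*, and $q$ arcs. Let opt be the largest number of arcs that point backwards in a linear order of the terminals. Computing opt is NP-hard [Kar72].

Build $G$ from the terminals, with no edges between them, as follows. Attach one leaf to each terminal. For each arc $(x,y)$, add $N$ *gadgets*, each with two new vertices $u,v$ and the edges $xu,xv,uv,uy$. The only triangles are the triples $xuv$, and they are edge-disjoint.

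Fix an order of the terminals. An orientation of a gadget is *consistent* if it is acyclic after adding the forward arc between $x$ and $y$. There are nine consistent orientations. Any choice of consistent orientations for all gadgets is acyclic.

Call $uv$ *reversible* if $u\to y$ and $x$ is a parent of both or neither of $u,v$. Reversing $uv$ then preserves consistency and all v-structures. Call a consistent orientation *normal* unless $uv$ is reversible and $v\to u$. The reversible pair in which $x$ is a parent of neither is always consistent. The pair in which $x$ is a parent of both is consistent exactly when $x$ precedes $y$. So there are seven normal orientations if $x$ precedes $y$, and eight otherwise. The best order thus admits
$$\Gamma=7^{Nq}(8/7)^{N\cdot\mathrm{opt}}$$
ways to orient all gadgets normally. We claim that
$$\Gamma\le|\mathrm{MEC}(G)|\le2^p\,p!\,\Gamma .$$

For the upper bound, take any DAG and order its terminals topologically. Reversing reversible edges makes all gadgets normal without changing the MEC. The factor $2^p$ accounts for the leaves.

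For the lower bound, take the best order and direct every leaf into its terminal. The v-structures with these leaves determine the direction of every edge at a terminal. The direction of $uv$ is then determined as well:

- if $y\to u$, by the presence or absence of the v-structure $y\to u\leftarrow v$;
- if $x$ is a parent of exactly one of $u,v$, by acyclicity;
- otherwise, by normality.

So these $\Gamma$ DAGs lie in distinct MECs.

The graph $G$ has $n=2p+2Nq$ vertices. For $N$ a large enough polynomial in $p+q$, we have $(8/7)^N>2^p\,p!\,4^{n^{1-\varepsilon}}$. An approximation within a factor $2^{n^{1-\varepsilon}}$ then determines opt. ∎

## 7 Conclusion and Open Problems

Counting MECs with a given skeleton is #P-hard, and it is NP-hard even to approximate once triangles are allowed. For every triangle-free skeleton, however, the MECs can be approximately counted and sampled in polynomial time.

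We have not optimized the running time, and the degree of the polynomial is large. It would be useful to know whether a simple local chain on the MECs themselves mixes rapidly for triangle-free skeletons. We would also like a combinatorial proof of Lemma 3.3. Finally, our results do not decide whether an FPRAS exists for planar skeletons that contain triangles.

## References

- [ALOV19] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II. *STOC*, 2019.
- [AMP97] S. Andersson, D. Madigan, M. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25, 1997.
- [AS26] M. Arenas, M. A. Schild. An FPRAS for counting no-broken-circuit bases via weighted flags. arXiv:2612.26431, 2026.
- [BCDP06] A.-S. Boudou, P. Caputo, P. Dai Pra, G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.* 232, 2006.
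- [BHMPW22] T. Braden, J. Huh, J. Matherne, N. Proudfoot, B. Wang. A semi-small decomposition of the Chow ring of a matroid. *Adv. Math.* 409, 2022.
- [CL26] X. Chen, K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.
- [DP95] C. De Concini, C. Procesi. Wonderful models of subspace arrangements. *Selecta Math.* 1, 1995.
- [Ful98] W. Fulton. *Intersection Theory*, 2nd ed. Springer, 1998.
- [GZ83] C. Greene, T. Zaslavsky. On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs. *Trans. AMS* 280, 1983.
- [HK12] J. Huh, E. Katz. Log-concavity of characteristic polynomials and the Bergman fan of matroids. *Math. Ann.* 354, 2012.
- [Huh12] J. Huh. Milnor numbers of projective hypersurfaces and the chromatic polynomial of graphs. *J. AMS* 25, 2012.
- [JVV86] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 1986.
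- [Kar72] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
- [Kle74] S. Kleiman. The transversality of a general translate. *Compositio Math.* 28, 1974.
- [Laz04] R. Lazarsfeld. *Positivity in Algebraic Geometry I, II*. Springer, 2004.
- [LLO25] J. Leake, K. Lindberg, S. Oveis Gharan. Optimal trickle-down theorems for path complexes via C-Lorentzian polynomials. *FOCS*, 2025.
- [RSU17] A. Radhakrishnan, L. Solus, C. Uhler. Counting Markov equivalence classes by number of immoralities. *UAI*, 2017.
- [RSU18] A. Radhakrishnan, L. Solus, C. Uhler. Counting Markov equivalence classes for DAG models on trees. *Discrete Appl. Math.* 244, 2018.
- [Sha24a] V. S. Sharma. A fixed-parameter tractable algorithm for counting Markov equivalence classes with the same skeleton. *AAAI*, 2024. arXiv:2310.04218.
- [Sha24b] V. S. Sharma. Faster fixed parameter tractable algorithms for counting Markov equivalence classes with special skeletons. arXiv:2312.17626.
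- [Sta73] R. Stanley. Acyclic orientations of graphs. *Discrete Math.* 5, 1973.
- [VP90] T. Verma, J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
- [VW92] D. Vertigan, D. Welsh. The computational complexity of the Tutte plane: the bipartite case. *Combin. Probab. Comput.* 1, 1992.
- [WBL21] M. Wienöbst, M. Bannach, M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. *AAAI*, 2021.
- [Whi32] H. Whitney. A logical expansion in mathematics. *Bull. AMS* 38, 1932.
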